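# Strong Mixing, at Any Positive Rate, Does Not Suffice for Learning over Nested Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Campi and Kumar proved that a nested union of hypothesis classes can be learned from one stationary record, provided that errors are smoothly and simultaneously estimable on each class and that the data obey a law of large numbers conditionally on their past. We show that the second condition cannot be replaced by any positive bound on the ρ-mixing or α-mixing coefficients, however fast it decays.

We construct a nested family of uncountable classes of $[0,1]$-valued functions, on each of which empirical squared errors converge uniformly under every stationary ergodic process. For any positive mixing bound and any algorithm that selects its model from the union, some process obeying the bound forces an excess error of $1/2$ along a sequence of times, with limiting probability at least $1/2$. No larger excess can be forced. Under β-mixing, in contrast, learning needs neither a known rate nor smoothness.

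## 1 Introduction

A model class that is too large to be handled at once is usually written as an increasing union $\mathcal H=\bigcup_k\mathcal H^k$, and the data are used to choose $k$. For independent data, Buescher and Kumar [2] showed that this succeeds whenever each $\mathcal H^k$ admits a smooth simultaneous error estimator, even if nothing is known about its rate of convergence. Campi and Kumar [1] carried the result over to dynamical systems. Their hypothesis on the data is a law of large numbers that holds *conditionally on the past*, and they verify it for ψ-mixing processes.

Much of the work on learning from dependent data uses weaker conditions. Uniform laws of averages pass from independent to β-mixing data [3], and Meir [4] studies model selection in that setting. Under α-mixing, also called strong mixing, with suitable rates, Modha and Masry [5] analyze complexity regularization, and Steinwart, Hush and Scovel [6] prove the consistency of support vector machines. These results suggest that a fast enough α-mixing or ρ-mixing rate could replace the conditional law in [1]. However, the models in [5, 6] can be approximated from a countable list fixed in advance, whereas [1] allows arbitrary classes.

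The known negative results do not settle the matter. Building on [7], Nobel [8] showed that no regression estimate is consistent for all stationary ergodic processes. That obstruction disappears under a summable mixing bound (see Remark 1). Adams and Nobel [9] exhibit an uncountable class of VC dimension one for which empirical means do not converge uniformly along an irrational rotation; see also van Handel [10]. There the process is not mixing, and what fails is one particular estimator.

In this paper we show that the theorem of [1] becomes false when its conditional law is replaced by any positive ρ-mixing or α-mixing bound. In our example the empirical estimator works on each $\mathcal H^k$ in every stationary ergodic environment. Nevertheless, every algorithm with values in $\mathcal H$ fails, in an environment whose past and future are as weakly correlated as we please. To our knowledge, no example of this kind was known under any mixing rate. Two short positive results then show that the size of the failure is the largest possible and that β-mixing prevents it.

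## 2 Problem Description

We use the framework of [1]. Inputs lie in a bounded set $U\subset R$ and outputs in $Y\subseteq[0,1]$. An *environment* is the law $P$ of a stationary ergodic process $(u_t,y_t)$. The causality condition imposed in [1] is not needed for our positive results. Our counterexamples satisfy it, since their output is zero.

Fix an order $q$, write $u_r^s:=(u_r,\dots,u_s)$, and set $z_t:=(u_{t-q+1}^t,y_t)$. Hypotheses are Borel maps $h:U^q\to Y$, and

$$err(P,h):=E_P\big[(y_t-h(u_{t-q+1}^t))^2\big],\qquad opt(P,\mathcal H):=\inf_{h\in\mathcal H}err(P,h).$$

An *algorithm*, possibly randomized, maps the record $(u_1^t,y_1^t)$ to a hypothesis $a_t\in\mathcal H$.

**Definition 1** *(Nonuniform learnability)*

$(\mathcal P,\mathcal H)$ is learnable if, for some algorithm, $err(P,a_t)\to opt(P,\mathcal H)$ in probability under each $P\in\mathcal P$. □

**Definition 2** *(Simultaneous error estimability)*

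$(\mathcal P,\mathcal H)$ is simultaneously estimable if there are estimates $e_t(h)$, computed from the record, such that $\sup_{h\in\mathcal H}|e_t(h)-err(P,h)|\to0$ in probability under each $P\in\mathcal P$. □

An estimator is *smooth* if, roughly, it gives nearly equal values to hypotheses that nearly agree on the record [1, Definition 6]. We only need the fact that the empirical estimator $e_{emp}$, which averages the squared errors over the record, is smooth [1, Remark 4].

As in [1], the positive results take the measurability of suprema and approximate minimizers for granted. The lower bound only requires the event that $a_t$ equals one specified hypothesis to be measurable.

**Definition 3** *(Nesting property)*

A set $\mathcal P$ of environments has the nesting property if $(\mathcal P,\bigcup_k\mathcal H^k)$ is learnable whenever $\mathcal H^1\subseteq\mathcal H^2\subseteq\cdots$ and each $(\mathcal P,\mathcal H^k)$ has a smooth simultaneous estimator. □

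Let $\mathcal F_0:=\sigma(u_{-\infty}^0,y_{-\infty}^0)$. Theorem 1 of [1] establishes the nesting property under the following condition.

**Assumption 1**

There is a function $\zeta$, with $\zeta(\varepsilon,t)\to0$ as $t\to\infty$, such that for all $P\in\mathcal P$ and all Borel $\xi$ with values in $[0,1]$,

$$P\Big\{\Big|\frac1{t-q+1}\sum_{i=q}^t\xi(z_i)-E_P[\xi(z_0)]\Big|>\varepsilon\ \Big|\ \mathcal F_0\Big\}\le\zeta(\varepsilon,t).\tag{1}$$

□

We ask whether a mixing rate can take its place.

**Definition 4** *(Environments with a given mixing rate)*

For $m\ge1$, let $\rho(m)$ be the supremum of the correlations between a square integrable function of $(u_{-\infty}^0,y_{-\infty}^0)$ and one of $(u_m^\infty,y_m^\infty)$. For a sequence $r=(r_m)$, let $\mathcal P(r)$ be the set of all environments with $\rho(m)\le r_m$ for every $m$. □

The strong mixing coefficients satisfy $\alpha(m)\le\rho(m)/4$. We refer to [11] for this fact and for the other mixing conditions mentioned below.

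**Remark 1**

Suppose that $r$ is summable. By Chebyshev's inequality, (1) holds on $\mathcal P(r)$ *without the conditioning*, with

$$\zeta(\varepsilon,t)=\frac{2q-1+2\sum_m r_m}{4\varepsilon^2(t-q+1)}.$$

This has the same form as the bound obtained in [1, Remark 3] from ψ-mixing. It is enough to learn any countable class: minimize $e_{emp}$ over the first $\lfloor\sqrt t\rfloor$ hypotheses and apply the union bound.

The same therefore holds for any class containing a countable subclass with the same optimal error in every environment. Examples are classes of continuous functions on a compact set, and the class of all Borel functions. Thus a counterexample must be uncountable, and must use the requirement $a_t\in\mathcal H$. □

## 3 Simultaneous estimation without learning

The example rests on two observations.

*i) Part of a state can persist for a long time without creating appreciable correlation.*

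Take one register for each nonzero vector of $\mathbb F_p^n$. At each step draw a random vector $v$, keep the registers orthogonal to $v$, and fill the others with fresh noise. A given register survives a step with probability $1/p$, and this makes all correlations small. Yet any $n-1$ steps leave some register untouched. If $v$ is confined to a proper subspace, some registers are frozen forever. A short record cannot distinguish this situation, with a random subspace, from the unconfined one.

*ii) Learning over the union can require a decision about infinitely many such arrays.*

We stack infinitely many arrays and choose the classes so that the optimal error depends on whether finitely or infinitely many of them are unconfined.

Several ingredients are classical. The hyperplane system in *i)* is a standard example of the gap between integral and fractional set covers [12]. Stacking independent processes is a familiar way to build examples in the theory of mixing [11]. The final diagonal argument is of the kind used in [7, 8].

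**The hypothesis classes**

Let $C:=\{0,1\}^{\mathbb N}$, and call the fair coin law on $C$, or on a power of $C$, *uniform*. Given an integer $n\ge1$ and a prime $p$, put

$$V:=\mathbb F_p^n,\qquad \Phi:=V\setminus\{0\},\qquad X:=C^{\Phi}.$$

We call $X$ a *block* and the elements of $\Phi$ its *registers*. For a subspace $L\subseteq V$, let $\Phi_L$ be the set of registers $\phi$ with $\langle\phi,v\rangle=0$ for all $v\in L$. Define

$$d(x,x'):=\frac1n\min\{\dim L:\ x(\phi)=x'(\phi)\text{ for all }\phi\in\Phi_L\}.$$

Since $\Phi_{L+L'}=\Phi_L\cap\Phi_{L'}$, this is a metric. Since $\Phi_L$ is empty only for $L=V$, we have $d(x,x')=1$ whenever $x$ and $x'$ differ in every register.

List the blocks for all pairs $(n,p)$ as $(X_i,d_i)$, $i\ge1$. Their product is homeomorphic to the Cantor set in $[0,1]$, and we take it as $U$. Write $u[i]$ for the component of $u$ in $X_i$. Let $q=1$ and $Y=[0,1]$, and set

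$$h_0:\equiv\frac1{\sqrt2},\qquad h_{k,w}(u):=\min\Big\{1,\ \sum_{i\ge k}d_i(u[i],w[i])\Big\}\quad(k\ge1,\ w\in U),$$

$$\mathcal H^k:=\{h_0\}\cup\{h_{k',w}:k'\le k,\ w\in U\},\qquad\mathcal H:=\bigcup_k\mathcal H^k.$$

□

**Theorem 1** *The classes $\mathcal H^k$ have the following properties.*

*(a) For every $k$ and every stationary ergodic environment $P$,*

$$\sup_{h\in\mathcal H^k}|e_{emp}(u_1^t,y_1^t;h)-err(P,h)|\to0\quad\text{almost surely.}$$

*(b) For every sequence $r$ of positive numbers and every algorithm with values in $\mathcal H$, there is $P\in\mathcal P(r)$, with $y_t\equiv0$, such that*

$$\limsup_{t\to\infty}P\Big\{err(P,a_t)-opt(P,\mathcal H)\ge\frac12\Big\}\ge\frac12.\tag{2}$$

**Remark 2**

The classes do not depend on $r$, and all the $r_m$, including $r_1$, may be arbitrarily small. By (a), the algorithm of [1] learns $\mathcal H$ over any set of environments satisfying the hypotheses of that paper. By (b) and Remark 1, no algorithm can do so once the conditioning is removed from (1). The hypotheses are lower semicontinuous, and Remark 1 shows that no such example can consist of continuous ones. □

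**Proof**

Step 1 proves (a). Steps 2–4 construct and analyze processes on one block. Step 5 combines the blocks to prove (b).

*Step 1: uniform convergence on each class.*

It suffices to treat $\{h_{k,w}:w\in U\}$ for a fixed $k$. Let $\mu$ be the law of $u_t$ and let $\delta>0$. We shall divide the parameters $w$ into finitely many groups. Each group will have a representative $w_0$ and a Borel set $Z\subseteq U$ such that

$$\mu(Z)\le4\delta,\qquad|h_{k,w}(u)-h_{k,w_0}(u)|\le3\delta\quad\text{for all }u\notin Z\text{ and all }w\text{ in the group}.\tag{3}$$

For $N\ge k$, put

$$D_N(u,w):=\sum_{i=k}^Nd_i(u[i],w[i]),\qquad T_N(u,w):=\min\Big\{1,\sum_{i>N}d_i(u[i],w[i])\Big\}.$$

Both are pseudo-metrics, and $h_{k,w}(u)=\min\{1,D_N(u,w)+T_N(u,w)\}$.

Call $u$ and $u'$ equivalent if $\sum_i d_i(u[i],u'[i])<\infty$. This is a Borel equivalence relation. Let $U_1,U_2,\dots$ be its classes of positive measure, if any, and let $U_0$ be the rest of $U$. Choose $M$ with $\mu(\bigcup_{a>M}U_a)\le\delta$, and pick points $o_a\in U_a$ for $1\le a\le M$.

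On $U_a$ we have $T_N(u,o_a)\to0$ as $N\to\infty$. The class of each point of $U_0$ is null, so by Fubini's theorem $D_N(u,u')\to\infty$ for almost every $(u,u')\in U_0^2$. Hence we can fix $N$ such that

$$\mu\Big(\bigcup_{a=1}^M\{u\in U_a:T_N(u,o_a)>\delta\}\Big)\le\delta\tag{4}$$

and $(\mu\times\mu)\{(u,u')\in U_0^2:D_N(u,u')<2\}\le\delta^2$. By the triangle inequality, the latter bound gives

$$\mu\{u\in U_0:D_N(u,w)<1\}\le\delta\quad\text{for every }w\in U.\tag{5}$$

Let $R$ be the total number of registers in blocks $k,\dots,N$. For each of these registers, partition $C$ into finitely many Borel cells, each of which is a single point or is visited by that register with $\mu$-probability at most $\delta/R$. To obtain such a partition, remove the finitely many atoms of mass at least $\delta/R$. Every point then has a neighborhood of remaining mass less than $\delta/R$, and $C$ is compact.

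Place two parameters in the same group if they lie in the same cell for each of these registers and have the same values $\lfloor T_N(o_a,w)/\delta\rfloor$, $1\le a\le M$. There are finitely many groups. For a group with representative $w_0$, let $Z$ be the union of four sets:

- $\bigcup_{a>M}U_a$;
- the set in (4);
- the set in (5) with $w=w_0$;
- the set of $u$ for which, in one of the $R$ registers, $u$ and $w_0$ lie in the same cell and this cell is not a single point.

Each has measure at most $\delta$.

Let $u\notin Z$ and let $w$ belong to the group. In blocks $k,\dots,N$, the point $u$ agrees with $w$ in exactly the registers in which it agrees with $w_0$. Thus $D_N(u,w)=D_N(u,w_0)$. If $u\in U_0$, this common value is at least 1, and both hypotheses equal 1. If $u\in U_a$ with $1\le a\le M$, comparison with $o_a$ gives $|T_N(u,w)-T_N(u,w_0)|\le3\delta$. This proves (3).

We finish with the usual bracketing argument (see e.g. [10]). By (3), the squared errors of $h_{k,w}$ and $h_{k,w_0}$ differ pointwise by at most $6\delta+2I_Z(u)$, whose mean is at most $14\delta$. Apply the ergodic theorem to the finitely many representatives and sets $Z$. The upper limit of $\sup_w|e_{emp}(u_1^t,y_1^t;h_{k,w})-err(P,h_{k,w})|$ is then at most $28\delta$ almost surely. Letting $\delta\downarrow0$ along a sequence proves (a).

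*Step 2: a finitely dependent process on one block.*

Fix a block with parameters $(n,p)$, a number $\eta\in(0,1)$, a subspace $L\subseteq V$ of dimension $\ell\ge1$, and $w\in X$. We modify the mechanism in *i)* by adding a reset symbol $*$, which makes the range of dependence finite.

Let $b_t$, $t\in\mathbb Z$, be independent. Each equals $*$ with probability $\eta$ and is otherwise uniform on $L$. Call $t$ *degenerate* if $b_{t-\ell+1},\dots,b_t$ are all vectors and are linearly dependent. A list of at most $\ell$ independent uniform vectors of $L$ is linearly dependent with probability at most

$$\sum_{i=0}^{\ell-1}p^{i-\ell}\le\frac2p.\tag{6}$$

In particular, a given time is degenerate with probability at most $2/p$. Set $c_t:=*$ if $t$ is degenerate and $c_t:=b_t$ otherwise.

Define $x_t\in X$ as follows. A register $\phi\in\Phi_L$ is *frozen*: it holds $w(\phi)$ at all times. The other registers are *moving*. A moving register $\phi$ keeps its value at time $t$ if $c_t$ is a vector and $\langle\phi,c_t\rangle=0$. Otherwise it receives the value $\omega_t(\phi)$, where the $\omega_t(\phi)$ are uniform on $C$, independent of each other and of $b$.

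Any $\ell$ consecutive symbols $c_t$ either include a $*$ or span $L$. Therefore every moving register is refreshed at least once in any $\ell$ consecutive steps. It follows that $x_t$ is well defined and is a fixed function of $(b_s,\omega_s)$, $t-2\ell<s\le t$. Denote the law of this stationary process by $Q_{L,w}$. It satisfies

$$\rho(m)=0\quad\text{for }m\ge2n,\qquad d(x_t,w)\le\ell/n\quad\text{for all }t.\tag{7}$$

For $L=V$ no register is frozen, and we write $Q_V$. Under $Q_V$ the state $x_t$ is uniform on $X$, so

$$d(x_t,w')=1\quad\text{almost surely, for each fixed }w'\in X.\tag{8}$$

*Step 3: the past and the future are almost uncorrelated.*

We show that, under every $Q_{L,w}$,

$$\rho(1)\le\frac{1+3\sqrt{2n}\,(2/\eta)^{n/2}}{\sqrt p}.\tag{9}$$

Let $f$ be a function of $x_{-\infty}^0$ and $g$ a function of $x_1^\infty$, both with mean zero and variance one. Given the whole sequence $b$, the process $x_t$ is a Markov chain. At each time its moving registers are independent and uniform, and its transition at time $t$ is determined by $c_t$. Consequently, the conditional law of $x_{-\infty}^0$ depends only on $b_{-\infty}^0$, and that of $x_1^\infty$ depends only on $c_1^\infty$. Write

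$$F(b_{-\infty}^0):=E[f\mid b],\qquad G(c_1^\infty):=E[g\mid b].$$

Both have mean zero and $L^2$-norm at most one, and

$$E[fg]=E[\mathrm{Cov}(f,g\mid b)]+E[FG].\tag{10}$$

Consider the first term. Put $\bar f(x):=E[f\mid b,x_0=x]$ and $\bar g(x):=E[g\mid b,x_1=x]$. Take their orthogonal decompositions $\bar f=\sum_Af_A$ and $\bar g=\sum_Ag_A$ over the sets $A$ of moving registers [13]. Here $f_A$ depends only on the registers in $A$ and has mean zero in each of them. Let $K$ be the set of moving registers kept at time 1. The Markov property gives

$$\mathrm{Cov}(f,g\mid b)=\sum_{\emptyset\ne A\subseteq K}\langle f_A,g_A\rangle_{L^2}.$$

The functions $f_A$ depend on $b$ only through $b_{-\infty}^0$. A moving register is orthogonal to a fraction $1/p$ of $L$, so $\Pr\{A\subseteq K\mid b_{-\infty}^0\}\le1/p$ for every nonempty $A$. By the Cauchy–Schwarz inequality,

$$|E[\mathrm{Cov}(f,g\mid b)]|\le\Big(E\sum_{A\ne\emptyset}I_{\{A\subseteq K\}}\|f_A\|^2\Big)^{1/2}\big(E\|\bar g\|^2\big)^{1/2}\le p^{-1/2}.\tag{11}$$

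Now consider the second term of (10). Let $G'(b_1^\infty)$ be the value that $G$ would take if $b_0$ were replaced by $*$. This replacement makes the times $1,\dots,\ell-1$ nondegenerate, so $G'$ does depend only on $b_1^\infty$. We have $G'=G$ on $\{b_0=*\}$, an event of probability $\eta$ that is independent of $G'$. Thus $E[G'^2]\le1/\eta$. Also $E[FG']=0$, by independence.

Let $B_1$ be the event that some time in $[1,\ell-1]$ is degenerate, and $B_2$ the event that some time in $[\ell,2\ell-2]$ is degenerate. Each has probability at most $2\ell/p$, and $B_2$ depends only on $b_1^\infty$. Since $G=G'$ outside $B_1$,

$$|E[FG]|\le E[|FG|I_{B_2}]+E[|FG|I_{B_2^c}I_{B_1}]+E[|FG'|I_{B_1}].\tag{12}$$

By independence and the Cauchy–Schwarz inequality, the first term is at most $\|FI_{B_2}\|_2\le(2\ell/p)^{1/2}$. Likewise, the third is at most $\|FG'\|_2\Pr(B_1)^{1/2}\le\eta^{-1/2}(2\ell/p)^{1/2}$.

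For the middle term, given $S\subseteq[1,\ell-1]$, let $b^S$ be $b_1^\infty$ with its entries in $S$ replaced by $*$. Suppose that $B_2$ does not occur, and take $S$ to be the set of degenerate times in $[1,\ell-1]$. Then $b^S$, preceded by a $*$, produces the same sequence $c_1^\infty$ as $b$ does:

- before time $\ell$, this follows from the choice of $S$;
- the times in $[\ell,2\ell-2]$ remain nondegenerate, because inserting $*$ cannot create degeneracy;
- later times do not involve the altered entries.

Hence $G^2I_{B_2^c}\le\sum_SG'(b^S)^2$, where the sum runs over all $S\subseteq[1,\ell-1]$ and is independent of $F$. Moreover,

$$E[G'(b^S)^2]=E[G'^2\mid b_s=*\text{ for all }s\in S]\le\eta^{-|S|-1}.$$

Summing over $S$ gives $E[F^2G^2I_{B_2^c}]\le(2/\eta)^\ell$. So the middle term of (12) is at most $(2/\eta)^{\ell/2}(2\ell/p)^{1/2}$. Together with (10), (11) and $\ell\le n$, this proves (9).

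*Step 4: a short record hardly reveals frozen registers.*

Let $\bar Q_\ell$ be the mixture of the laws $Q_{L,w}$ in which $L$ is uniform among the subspaces of dimension $\ell$ and $w$ is independent and uniform on $X$. Note that $\bar Q_n=Q_V$. Write $\|\nu-\nu'\|:=\sup_A|\nu(A)-\nu'(A)|$. We claim that, for $1\le j\le n$,

$$\big\|\text{law of }x_1^j\text{ under }\bar Q_j\ -\ \text{law of }x_1^j\text{ under }Q_V\big\|\le2j(\eta+2/p).\tag{13}$$

For $v=(v_2,\dots,v_j)\in V^{j-1}$, let $\Lambda_v$ be the following law of $x_1^j$. The state $x_1$ is uniform, and at time $t$ the registers orthogonal to $v_t$ are kept and all others are refreshed. Let $\Lambda$ be the average of $\Lambda_v$ over the linearly independent tuples $v$. It suffices to show that, for $j\le\ell\le n$, the law of $x_1^j$ under $\bar Q_\ell$ is within $j(\eta+2/p)$ of $\Lambda$.

Generate $b_t$ by drawing $v_t$ uniformly from $L$ and replacing it by $*$ with probability $\eta$. Condition on $L$ and on all the $v_t$ and $b_t$. The state $x_1$ is then uniform on $X$, because $w$ is uniform. If $c_t=v_t$ for $2\le t\le j$, the conditional law of $x_1^j$ is $\Lambda_v$, since frozen registers are orthogonal to every $v_t$. This condition fails with probability at most $(j-1)(\eta+2/p)$.

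By (6), the tuple $v$ is linearly dependent with probability at most $2/p$. Its law is invariant under $GL(V)$, which acts transitively on linearly independent tuples. Therefore $\|E[\Lambda_v]-\Lambda\|\le2/p$, and (13) follows.

*Step 5: defeating a given algorithm.*

Fix $r$. For each $j\ge1$, take $n=j2^j$ and $\eta=2^{-j}/(4j)$. Then choose a prime $p\ge2/\eta$ so large that the right side of (9) is at most $\min_{m<2n}r_m$. Let $i(j)$ be the index of the block with these parameters $(n,p)$. The indices $i(j)$ are distinct.

Since $\rho(m)\le\rho(1)$, (7) and (9) show that every process $Q_{L,w}$ on block $i(j)$ satisfies $\rho(m)\le r_m$ for all $m$. The right side of (13) is at most $2^{-j}$.

Let $\theta=(L_j,w_j)_{j\ge1}$ specify a $j$-dimensional subspace and a state for each block $i(j)$. For $J\subseteq\mathbb N$, define $P_{J,\theta}$ by setting $y_t\equiv0$ and letting the blocks of $u_t$ evolve independently as follows:

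- block $i(j)$ has law $Q_V$ if $j\in J$;
- block $i(j)$ has law $Q_{L_j,w_j}$ if $j\notin J$;
- every other block is held at a fixed constant.

This process is a time-invariant function of an i.i.d. sequence, so it is stationary and ergodic. The Csáki–Fischer theorem ([14]; see also [11]) states that, if the σ-algebras $\mathcal A_i\vee\mathcal B_i$, $i\ge1$, are independent, then the maximal correlation of $\bigvee_i\mathcal A_i$ and $\bigvee_i\mathcal B_i$ is the supremum of the maximal correlations of the pairs $(\mathcal A_i,\mathcal B_i)$. Hence $P_{J,\theta}\in\mathcal P(r)$.

In all these environments $h_0$ has error $1/2$.

Suppose that $J$ is finite. Let $w\in U$ consist of the $w_j$ and the constants in the unused blocks. By (7), for all large $k$,

$$h_{k,w}(u_t)\le\sum_{j:\,i(j)\ge k}2^{-j},$$

and the sum tends to zero with $k$. The optimal error is therefore 0, and *choosing $h_0$ incurs an excess error of $1/2$*.

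Suppose that $J$ is infinite. Every $h_{k,w}$ involves a block $i(j)$ with $j\in J$, so its error is 1 by (8). The optimal error is therefore $1/2$, and *choosing anything but $h_0$ incurs an excess error of $1/2$*.

Draw the components of $\theta$ independently and uniformly, and let $\bar P_J$ be the resulting mixture of the $P_{J,\theta}$. Its blocks are still independent. If $J\subseteq J'$ and every element of $J'\setminus J$ is at least $t$, then (13) gives

$$\big\|\text{law of }u_1^t\text{ under }\bar P_J\ -\ \text{law of }u_1^t\text{ under }\bar P_{J'}\big\|\le\sum_{j\ge t}2^{-j}=2^{1-t}.\tag{14}$$

Now fix an algorithm. If $\limsup_tP_{J,\theta}\{a_t=h_0\}\ge1/2$ for some finite $J$ and some $\theta$, then (2) holds for that environment. Otherwise, Fatou's lemma gives

$$\limsup_{t\to\infty}\bar P_J\{a_t=h_0\}<1/2\quad\text{for every finite }J.$$

We can then choose $t_1<t_2<\cdots$ recursively so that

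$$\bar P_{\{t_1,\dots,t_{s-1}\}}\{a_{t_s}\ne h_0\}>1/2,\qquad s=1,2,\dots$$

Let $J:=\{t_1,t_2,\dots\}$. By (14), $\bar P_J\{a_{t_s}\ne h_0\}>1/2-2^{1-t_s}$ for every $s$. By Fatou's lemma again, the average over $\theta$ of $\limsup_tP_{J,\theta}\{a_t\ne h_0\}$ is at least $1/2$. So this upper limit is at least $1/2$ for some $\theta$. Since $J$ is infinite, (2) holds for $P_{J,\theta}$. □

**Remark 3**

For geometric rates $r_m=\lambda^m$, with any $\lambda\in(0,1)$, the input can be taken to be a reversible Markov chain. Omit the resets, so that the $c_t$ are independent and uniform on $L$. The transition operator of a block then multiplies $f_A$ by $\Pr\{A\subseteq K\}$. It is therefore self-adjoint, with norm at most $1/p$ on functions of mean zero, and $\rho(m)\le p^{-m}$. Steps 4 and 5 apply as before, with $p\ge1/\lambda$. □

## 4 What can still be learned

We now show that Theorem 1 cannot be strengthened to a larger excess error or to β-mixing environments. The arguments are standard: one uses a threshold, the other a validation sample.

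Let $\mu_P$ be the law of $z_t$, and define

$$\gamma_P(m):=E_P\Big\|\frac1m\sum_{i=1}^mP\{z_i\in\cdot\mid\mathcal F_0\}-\mu_P\Big\|.$$

Every β-mixing environment has $\gamma_P(m)\to0$, because for $i\ge q$ the $i$-th conditional law is at mean distance at most $\beta(i-q+1)$ from $\mu_P$.

Assumption 1 also implies $\gamma_P(m)\to0$, even if $\zeta$ is unknown and depends on $P$. Indeed, applying (1) to the indicators of a countable generating algebra gives $\gamma_P(m)\le\varepsilon+\zeta(\varepsilon,m)+q/m$ for every $\varepsilon>0$.

**Theorem 2** *Let $\mathcal P$ be any set of environments, and let $\mathcal H=\bigcup_k\mathcal H^k$ be any nested union such that each $(\mathcal P,\mathcal H^k)$ is simultaneously estimable, not necessarily smoothly.*

*(a) Some algorithm satisfies $P\{err(P,a_t)-opt(P,\mathcal H)>1/2+\varepsilon\}\to0$ for all $\varepsilon>0$ and $P\in\mathcal P$.*

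*(b) If $\gamma_P(m)\to0$ for each $P\in\mathcal P$, then $(\mathcal P,\mathcal H)$ is learnable.*

**Proof**

Let $e_t^k$ be the estimator for $\mathcal H^k$, and let $g_t^k\in\mathcal H^k$ minimize it to within $1/t$. For each $k$, both $e_t^k(g_t^k)$ and $err(P,g_t^k)$ tend in probability to $opt(P,\mathcal H^k)$.

For (a), return $g_t^k$ for the least $k\le t$ with $e_t^k(g_t^k)<1/2$, or $g_t^1$ if there is no such $k$. If $opt(P,\mathcal H)\ge1/2$, every hypothesis has excess error at most $1/2$. Otherwise, $opt(P,\mathcal H^{k_0})<1/2$ for some $k_0$. With probability tending to one, the selected index is then at most $k_0$, and the selected hypothesis has error at most $1/2+\varepsilon$.

For (b), put $n=\lfloor t/2\rfloor$. Among $g_n^1,\dots,g_n^n$, return one with the least empirical error on $z_{n+1},\dots,z_{2n}$. Let $\Delta_n$ be the largest absolute difference, over these candidates, between this empirical error and the true error.

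Fix $m$, and divide the validation times into $\lfloor n/m\rfloor$ segments of length $m$ and a remainder. For each candidate, subtract from each segment average its conditional expectation given the entire past of that segment. This produces martingale differences bounded by one. The conditional expectations differ from the true errors by at most a total variation distance that is common to all candidates and has mean $\gamma_P(m)$. The Azuma–Hoeffding bound therefore gives

$$E_P[\Delta_n]\le\sqrt{\frac{2\log(2n)}{\lfloor n/m\rfloor}}+\gamma_P(m)+\frac mn.$$

Letting first $n$ and then $m$ tend to infinity shows that $E_P[\Delta_n]\to0$. For each fixed $k$ and all $n\ge k$, the selected hypothesis has error at most $err(P,g_n^k)+2\Delta_n$. Since $opt(P,\mathcal H^k)\downarrow opt(P,\mathcal H)$, (b) follows. □

**Corollary 1** *Let $q$, $U$ and $Y$ be as in Theorem 1, and let $r$ be a nonnegative sequence. Then $\mathcal P(r)$ has the nesting property if and only if $r_m=0$ for some $m$. The same holds with $\alpha(m)$ in place of $\rho(m)$.*

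**Proof**

If $r_m=0$, the past is independent of the future from time $m$ on. Every such environment is β-mixing, and Theorem 2(b) applies. If all the $r_m$ are positive, apply Theorem 1, using $\alpha(m)\le\rho(m)$ for the second assertion. □

## 5 Concluding remarks

The nesting property holds under ψ-mixing, φ-mixing and β-mixing, with no knowledge of the rate. It fails under ρ-mixing and α-mixing at every positive rate, where the smallest asymptotic excess error that can be guaranteed in general is exactly $1/2$. A summable ρ-mixing bound controls the empirical error of each hypothesis fixed in advance. Learning over an arbitrary union also requires the evaluation of hypotheses built from the record, and the conditioning in [1] is what makes this possible.

Our hypotheses are real valued, and we have not bounded the interlaced coefficients $\rho^*$ of [11]. We leave open whether Theorem 1 holds for binary hypotheses, or with $\rho^*$ in place of $\rho$.
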